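# Learning stochastic block models from weakly informative vertex labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse stochastic block model with vertex labels, in the phase where the graph alone does not reveal the communities. Belief propagation can exploit the labels there, but it takes the community sizes and the label distributions as input. We ask how informative the labels must be for this input to be learnable from the network itself. Let $\rho$ be the $\chi^2$-information between the label and the community of a vertex. We show that the relevance of the labels becomes detectable at $\rho\asymp n^{-1/2}$, but the community sizes only at $\rho\asymp n^{-1/3}$. More generally, the $k$th moment of the spin distribution becomes visible at $\rho\asymp n^{-1/k}$. For uniformly weak labels we find the error of the optimal test in each critical window. The results hold at every fixed average degree below the weak recovery threshold.

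## I. Introduction

Vertex labels, such as the age or the city of a person, help to find communities in a network. In the stochastic block model (SBM), the standard way to combine them with the graph is belief propagation (BP) [2]. Its accuracy has been analyzed for noisy spins [3], revealed spins [4] and symmetric label channels [5]. Stegehuis and Massoulié [1] treat two communities of unequal size with arbitrary label distributions. Their algorithm needs all parameters of the model. They describe how to estimate the label distributions when the graph already reveals the communities, and leave the general case open.

Below the weak recovery threshold, the graph alone does not determine the parameters. The SBM is then contiguous to an Erdős–Rényi graph, as shown in [6] for two equal communities and in [7] in general. Labels change this. In the symmetric SBM, revealing a positive fraction of the spins makes detection possible at every signal strength [8], while a vanishing fraction does not allow recovery below the threshold [9]. Parameter learning from revealed spins was studied numerically in [10]. In these works the relation between labels and communities is known in advance.

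In this paper that relation is unknown, and we ask how weak it may be before the model can no longer be learned. The answer turns out to be different for different parameters.

*Our contribution.*

- We show that the dependence between labels and graph can be detected when $\rho\gg n^{-1/2}$, and not when $\rho\ll n^{-1/2}$.
- We show that community sizes have a second threshold, $\rho\asymp n^{-1/3}$. Between the two thresholds one can estimate the signal strength, but no algorithm can tell which labels point to the smaller community.
- These are the first two of an infinite sequence of thresholds $n^{-1/k}$. For uniformly weak labels we compute the limiting total variation distance at each of them.
- We give a linear time estimator of all parameters of the two-community model, and prove that its rate for the community sizes is optimal.

Our lower bounds compare two planted models that are both easy to tell from a null model, so they do not follow from contiguity to an Erdős–Rényi graph. Testing between planted models has been studied for low-degree polynomials in [11], [12]; our bounds apply to all tests. A hierarchy of moments at low signal strength is known for independent samples [13]. Our proof adapts the cavity argument of El Alaoui, Krzakala and Jordan [14] for the spiked Wigner model, which builds on work of Talagrand. We apply it to the difference between two posterior means.

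**Example 1.** Take two labels $\pm1$. In the first model, the communities have equal size, and their members have label $+1$ with probabilities $\frac12\pm\frac\varepsilon2$. In the second model, the communities contain 20% and 80% of the vertices, and these probabilities are $\frac12+\varepsilon$ and $\frac12-\frac\varepsilon4$. Give both models the same average degree and the same second eigenvalue $\theta$, below their recovery thresholds, and let $\varepsilon=n^{-1/5}$.

In both models neighboring labels have correlation $\theta\varepsilon^2\gg n^{-1/2}$, and $\theta$ can be estimated consistently. Nevertheless, Theorem 1 shows that the total variation distance between the two labeled graphs tends to zero.

*Notation.* Limits are as $n\to\infty$, and w.h.p. means with probability tending to one. The constants $c,C>0$ may change from line to line. For $x\in\mathbb R^N$ we write $\bar x=N^{-1}\sum_i x_i$, $\|x\|^2=N^{-1}\sum_i x_i^2$ and $x_S=\prod_{i\in S}x_i$. The $j$th elementary symmetric polynomial is $e_j$, and $Q$ is the standard normal tail function.

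### A. Model

The spins $X_1,\dots,X_n$ are drawn independently from a finitely supported law $\eta$ with mean 0 and variance 1. The atoms of $\eta$ are the communities, and $M_j$ is its $j$th moment. Given the spins, the edges of $G$ and the labels $L_i$ are independent, with

$$\mathbb P(ij\in G\mid X)=\frac dn(1+\theta X_iX_j),\qquad \mathbb P(L_i=\ell\mid X)=\pi(\ell)\big(1+u(\ell)X_i\big).$$

Here $\pi$ is a distribution on a finite set and $\sum_\ell\pi(\ell)u(\ell)=0$. Define

$$\rho=\sum_\ell\pi(\ell)u(\ell)^2,\qquad \lambda=d\theta^2,\qquad s=\frac{\lambda}{1-\lambda}.$$

The model of [1] is the case of two atoms. There, communities $+$ and $-$ have probabilities $p$ and $1-p$ and label distributions $\mu$ and $\nu$. Their spins are $\sqrt{(1-p)/p}$ and $-\sqrt{p/(1-p)}$, the parameter $\theta$ is the second eigenvalue $\lambda_2$, and

$$\pi=p\mu+(1-p)\nu,\qquad \pi u=\sqrt{p(1-p)}\,(\mu-\nu),\qquad M_3=\frac{1-2p}{\sqrt{p(1-p)}}.$$

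### B. The undetectable phase

The weak recovery threshold $d_*(\eta,\theta)$ is the supremum of those $d$ for which $n^{-1}\sum_i\hat x_iX_i\to0$ in probability for every randomized estimator $\hat x(G)\in[-1,1]^n$. We assume the following.

- **(A1)** The numbers $d>0$ and $\theta\ne0$ are fixed. The law $\eta$ may depend on $n$, but its atoms and weights converge to those of a law $\eta_\infty$ with equally many atoms.
- **(A2)** The label set, $\pi$ and $u$ may depend on $n$, and $\rho\to0$. The numbers $1+\theta xy$ and $1+u(\ell)x$ are bounded away from zero over all atoms $x,y$ and labels $\ell$.
- **(A3)** $\lambda<1$ and $d<d_*(\eta_\infty,\theta)$.

By (A2), $|\theta|<1$ and $u$ is bounded. For two equal communities, (A3) is just the Kesten–Stigum condition $\lambda<1$ [6]. Explicit lower bounds on $d_*$ for other models are given in [15].

## II. Distinguishing two labeled block models

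Let $P$ be the law of $(G,L)$. We compare it with a law $P'$ of one of two kinds.

**(a) Irrelevant labels.** Under $P'$ the graph has the same law as under $P$, and the labels are i.i.d. with law $\pi$, independently of the graph. Put $k=2$, $\Delta=1$ and

$$V=\tfrac12\,n\rho^2s .$$

**(b) Different communities.** The law $P'$ has the same $d,\theta,\pi,u$ and another spin law $\eta'$, which also satisfies (A1)–(A3). For some fixed $k\geq3$, the moments of order less than $k$ agree, $\Delta=M_k-M'_k\neq0$, and $|M_j-M_j'|\le C^j|\Delta|$ for all $j$. Put

$$V=n\rho^k\Delta^2\Big(\frac{s^{k-1}}{(k-1)!}+\frac{s^k}{k!}\Big).$$

The bound on $M_j-M_j'$ is automatic if $\eta$ and $\eta'$ are fixed. It is also automatic for two communities, where $k=3$ and $M_{j+2}=M_3M_{j+1}+M_j$.

**Theorem 1.** *Assume (A1)–(A3). In both cases, $d_{TV}(P,P')\to0$ if $V\to0$, and $d_{TV}(P,P')\to1$ if $V\to\infty$. If moreover $\max_\ell|u(\ell)|\to0$, then*

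$$d_{TV}(P,P')=1-2Q\big(\sqrt V/2\big)+o(1).\tag{1}$$

Some remarks help to interpret the theorem.

*a) The form of $V$.* The two terms in case (b) correspond to trees that join $k$ labels to one center by disjoint paths. Summing over the length of a path gives a factor $\sum_{j\ge1}\lambda^j=s$. In the first term, the center carries one of the labels itself.

*b) Few labeled vertices.* Suppose that a small fraction of the vertices has a noisy label of fixed quality, and the others have a blank label with $u=0$. Then $\rho$ is proportional to this fraction. Detecting that the labels matter takes order $n^{1/2}$ labeled vertices. Learning the community sizes, when the noise is unknown, takes order $n^{2/3}$.

*c) The number of communities.* The Gauss–Hermite quadrature rules with $r$ and $r+1$ nodes first differ in moment $2r$. The corresponding models with $r$ and $r+1$ communities cannot be distinguished when $\rho\ll n^{-1/(2r)}$.

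## III. Proof of Theorem 1

We reveal the labels gradually. A new label helps to separate $P$ from $P'$ only to the extent that the two models predict it differently. The main task is therefore to compare their posterior means.

The *system* $(N,t)$ consists of $N$ of the vertices, with unchanged edge probabilities, where each label is shown independently with probability $t$. Put $U_i=u(L_i)$ if label $i$ is shown and $U_i=0$ otherwise. As reference measure we use the law of the data when $\theta=0$ and $u=0$ in the generating model. We write $\int$ for integration against it and $Z$ for the density of the data, so that $\mathbb Ef=\int Zf$.

Let $\langle\cdot\rangle$ be the average over independent posterior samples $x,x^1,x^2$. Define

$$m_i=\langle x_i\rangle,\qquad q=\|m\|^2,\qquad R=\frac{x^1\cdot x^2}{N},\qquad [f]=\big(\langle f(x)(x_i-m_i)\rangle\big)_{i\le N},$$

$$\gamma=\frac1N\sum_j\|[x_j]\|^2,\qquad \beta=\langle\bar x^2\rangle+\frac1n,\qquad \omega=\gamma+\beta.$$

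Note that $\mathbb E\beta\le C/n$.

All estimates are uniform over $t\in[0,1]$ and $n-A\log n\le N\le n$, for every fixed $A$. Suppose a bounded sequence satisfies $|f_{N+1}|\le\lambda'|f_N|+\varepsilon_n$ in these ranges, with $\lambda'<1$. Starting $C\log n$ steps earlier then gives $|f_N|\le\varepsilon_n/(1-\lambda')+O(n^{-2})$. We call this *iterating*.

We first show that large overlaps are very unlikely. The use of held-out edges to select an estimate is borrowed from [16].

**Lemma 2.** *There is a sequence $\kappa_n\to0$ such that $\langle\mathbf 1\{|R|>\kappa_n\}\rangle\le n^{-2}$ with probability at least $1-n^{-2}$.*

*Proof.* The pairs $(x^1,x^2)$ and $(x,X)$ have the same law. By Markov's inequality, it suffices to show for each fixed $\kappa\in(0,1)$ that $\mathbb P(|x\cdot X|>2\kappa N)\le n^{-4}$ for large $n$.

First let $(N,t)=(n,0)$, and put $W_\kappa=\log\langle\mathbf 1\{|x\cdot X|>\kappa n\}\rangle$. Call $X$ typical if its community frequencies are within $n^{-1/3}$ of their means. This fails with probability $O(e^{-cn^{1/3}})$. Changing one edge changes $W_\kappa$ by at most $C$, and the edge probabilities sum to $O(n)$. Freedman's inequality gives, for typical $X$ and $\varepsilon\le1$,

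$$\mathbb P\big(|W_\kappa-\mathbb E[W_\kappa\mid X]|>\varepsilon n\bigm| X\big)\le2e^{-c\varepsilon^2n}.\tag{2}$$

We claim that $\mathbb E[W_\kappa\mid X]\le-cn$ for all typical $X$ and large $n$. Otherwise, along a subsequence, it is at least $-o(n)$ for some typical $X$. Let $X'$ be any typical vector for $\eta_\infty$. After permuting the vertices, $X$ and $X'$ give the same community to all but $o(n)$ of them, so the two graphs can be coupled to differ in $o(n)$ edges in expectation. The largest difference between the two log posterior weights of a community assignment then has expectation $o(n)$. Hence $\mathbb E[W_{\kappa/2}\mid X']\ge-o(n)$ in the model $\eta_\infty$, uniformly in $X'$. By (2), a list of $e^{o(n)}$ posterior samples in that model contains w.h.p. a vector with $|x\cdot X|>\kappa n/2$.

Fix $d<d_1<d_*$. Generate $G$ from a graph of average degree $d_1$ by keeping each edge with probability $d/d_1$, and let $G_1$ consist of the discarded edges. Given $(X,G)$, each non-edge of $G$ belongs to $G_1$ independently with probability $(d_1-d)(1+\theta X_iX_j)/n+O(n^{-2})$. By Bernstein's inequality and a union bound, w.h.p. every $x$ in the list satisfies

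$$\frac{2}{(d_1-d)n}\sum_{ij\in G_1}x_ix_j-\bar x^2=\theta\Big(\frac{x\cdot X}{n}\Big)^2+o(1).$$

We can thus select a vector with $|x\cdot X|>\kappa n/3$. This contradicts $d_1<d_*$ and proves the claim. By (2), $W_\kappa\le-cn$ except with probability $O(e^{-cn^{1/3}})$.

Passing to the system $(N,t)$ changes the log posterior weights by at most $C(\sum_i|U_i|+E_0+n-N)$, where $E_0$ counts the edges at the removed vertices. Since $\mathbb E|U_i|\le\sqrt\rho$, this is $o(n)$ except with probability $O(e^{-cn^{1/3}})$. The overlap changes by $o(1)$, and the lemma follows. ∎

We call the data *good* if they satisfy the inequality of Lemma 2. Other data contribute $O(n^{-2})$ to the expectation of any bounded quantity, and we omit these contributions below.

Now add a vertex $0$, with neighbor set $J\subseteq[N]$ and label variable $U$. Its label is shown with probability $\tau$, where $\tau=t$ unless stated otherwise. Quantities in the enlarged system carry a $+$, and $m_0=\langle x_0\rangle_+$. Let $\mathbb E_0$ be the expectation over $(J,U)$ under the reference measure. Under $\mathbb E_0$, the variable $U$ is independent of $J$ and has mean 0 and variance $\tau\rho$.

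The letter $B$ stands for any factor of the form $C^{|J|+1}$. For a symmetric function $g\ge0$ on $[N]^j$,

$$\mathbb E_0\Big[B\sum_{S\subseteq J,\,|S|=j}g(S)\Big]\le\frac{C^{j+1}}{j!}\,\frac1{N^j}\sum_{i_1,\dots,i_j}g(i_1,\dots,i_j).\tag{3}$$

Indeed, $S\subseteq J$ has probability $(d/n)^j$, and $\mathbb E_0[B\mid S\subseteq J]\le C^{j+1}$. We also use freely that the square of a sum over subsets of $J$ is at most $B$ times the sum of the squares.

If the new vertex has spin $y$, it multiplies the likelihood ratio of $x$ by

$$\begin{aligned}\Lambda(y,x)&=(1+Uy)\prod_{j\in J}(1+\theta yx_j)\prod_{j\notin J}\Big(1-\frac{d\theta yx_j}{n-d}\Big)\\&=(1+Uy)\sum_{S\subseteq J}(\theta y)^{|S|}x_S+O\big(B(|\bar x|+1/n)\big).\end{aligned}\tag{4}$$

Thus $z=Z_+/Z=\sum_y\eta(y)\langle\Lambda(y,x)\rangle$ lies in $[1/B,B]$, and expectations in the enlarged system equal $\mathbb E\,\mathbb E_0[z\,\cdot\,]$. Define

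$$h=\big(U,(\theta m_j)_{j\in J}\big),\qquad F_r(h)=\sum_y\eta(y)y^r\prod_i(1+h_iy)=\sum_{j\ge0}M_{j+r}e_j(h).$$

The BP update for the new vertex is $F_1(h)/F_0(h)$. The next lemma bounds its error.

**Lemma 3.** *For good data the following hold.*

1. *Both $\|(\langle fx_i\rangle)_i\|^2$ and $\|[f]\|^2$ are $o(1)\langle f^2\rangle$, uniformly in $f$. In particular, $q$ and $\omega$ are $o(1)$.*
2. *For $j\ge2$, the average of $\|[x_{i_1}\cdots x_{i_j}]\|^2$ over $[N]^j$ is at most $C^jo(\omega)$, uniformly in $j$.*
3. *$\mathbb E_0[B|z-1|]=o(1)$. This remains true, uniformly, if we condition on $i\in J$ or on $U$.*
4. *$\mathbb E_0[B\xi^2]\le C\omega$, where*

$$\xi=|z-F_0(h)|+\sum_{r=1,2}\Big|\langle x_0^r\rangle_+-\frac{F_r(h)}{F_0(h)}\Big|+\big\|(m_i^+-m_i)_{i\in[N]}\big\|.$$

*Proof.* (1) The first norm equals $\langle f(x^1)f(x^2)R\rangle\le\langle f^2\rangle\langle R^2\rangle^{1/2}$. Replacing $f$ by $f-\langle f\rangle$ gives the second. For the last assertion take $f=1$, $f=x_j$ and $f=\bar x$.

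(2) Let $\dot R=(x^1-m)\cdot(x^2-m)/N$. Then $\langle\dot R^2\rangle=\gamma$, and the average in question is $\langle R^j\dot R\rangle$. Write $R=R_0+\dot R$, where $R_0=q+A_1+A_2$ and $A_r=(x^r-m)\cdot m/N$. We have $|R_0|\le C\sqrt q$, and $\langle A_1^2\rangle\le q\sqrt\gamma$ by Cauchy–Schwarz. Furthermore,

$$|R^j-R_0^j|\le C^j|\dot R|(|R|+\sqrt q),$$

$$|R_0^j-(q+A_1)^j-(q+A_2)^j+q^j|\le C^j|A_1A_2|.$$

Since $\dot R$ is orthogonal to every function of a single sample,

$$\langle R^j\dot R\rangle\le C^j\big(\langle\dot R^2|R|\rangle+\sqrt q\,\gamma+\langle A_1^2\rangle\sqrt\gamma\big)\le C^j\big(o(\gamma)+n^{-2}\big).$$

(3) By (4) and $M_1=0$,

$$|z-1|\le B\Big(|U|\sum_{j\in J}|m_j|+\sum_{S\subseteq J,\,|S|\ge2}|\langle x_S\rangle|+\sqrt\beta\Big).$$

Given $i\in J$, the term $B|Um_i|$ has mean $O(\sqrt\rho)$. Every other term in the sums contains an index different from $i$. Apply (3) to $J\setminus\{i\}$ and use part 1 to average over that index. Given $U$, the same argument applies to all terms.

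(4) Telescoping writes $\langle x_S\rangle-m_S$ as a sum of bounded multiples of covariances between $x_{i_1}\cdots x_{i_r}$ and $x_{i_{r+1}}$. By part 2 and the definition of $\gamma$, its mean square over $[N]^j$ is at most $C^j\omega$. By (3) and (4),

$$\mathbb E_0\big[B(z\langle x_0^r\rangle_+-F_r(h))^2\big]\le C\omega\qquad(r=0,1,2).$$

As $z,F_0(h)\ge1/B$, this controls the first three terms of $\xi$. The vector in the last term is $z^{-1}[\sum_y\eta(y)\Lambda(y,x)]$, which is controlled by (3), (4) and parts 1 and 2. ∎

Next we show that this error is of order $1/n$.

**Lemma 4.** *We have $\mathbb E\omega\le C/n$. If $t=0$, then $n\mathbb E\langle x_1x_2\rangle^2\le s+o(1)$.*

*Proof.* In the enlarged system, the vector of covariances between $x_0$ and the old spins is $z^{-1}[g]$, where $g(x)=\sum_y\eta(y)(y-m_0)\Lambda(y,x)$. In the expansion of $g$ given by (4), each $x_j$ with $j\in J$ has coefficient $\theta(1+O(|U|))$. By (3) and Lemma 3(1)–(2),

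$$[g]=Y+Y_1,\qquad Y=\theta\sum_{j\in J}[x_j],\qquad \mathbb E_0[B\|Y_1\|^2]=o(\omega).$$

We have $\mathbb E_0\|Y\|^2\le\lambda\gamma+C\|[\bar x]\|^2\le\lambda\gamma+o(\beta)$. Also $\mathbb E_0[B\|Y\|^2]\le C\gamma$ by (3), and $\mathbb E_0[B|z-1|\,\|Y\|^2]=o(\gamma)$ by Lemma 3(3). Hence

$$\mathbb E_0\big[z\,\|z^{-1}[g]\|^2\big]\le\lambda\gamma+o(\omega).$$

By exchangeability of the vertices, $\mathbb E\gamma_+\le(\lambda+o(1))\mathbb E\gamma+C/n$. Iterating proves the first claim.

For $t=0$, repeat the argument with $[f]$ replaced by $(\langle fx_i\rangle)_i$, with $\gamma$ replaced by $\langle R^2\rangle$, and with $g=\sum_y\eta(y)y\Lambda(y,x)$. The expansion of this $g$ has no constant term. The average in Lemma 3(2) becomes $\langle R^{j+1}\rangle\le C^j(\kappa_n\langle R^2\rangle+n^{-2})$. We obtain

$$\mathbb E\langle x_0x_1\rangle_+^2\le(\lambda+o(1))\mathbb E\langle R^2\rangle+o(1/n).$$

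Since $F_2/F_0=1+O(Be_1(|h|))$, Lemma 3 gives $\mathbb E\langle x_0^2\rangle_+^2=1+o(1)$. Therefore $\mathbb E\langle R^2\rangle_+\le\mathbb E\langle x_0x_1\rangle_+^2+(1+o(1))/n$. Iterating gives $n\mathbb E\langle R^2\rangle\le1/(1-\lambda)+o(1)$, and the second claim follows. ∎

For the next two lemmas we need second moments of the polynomials $e_j$. For vectors $f,g$ with bounded entries and complex $|a|,|b|\le1$, independence gives

$$\mathbb E_0\prod_{j\in J}(1+af_j)(1+bg_j)=\exp\Big(\frac{dN}{n}\big(a\bar f+b\bar g+ab\,\overline{fg}\big)\Big)+O(1/n).\tag{5}$$

By Cauchy's formula, we may compare coefficients with an error $O(1/n)$. Note also that $\bar m^2\le\beta$.

**Lemma 5.** *For every integer $r\ge1$, $\mathbb Eq^r=O(\rho^r+1/n)$. If $n\rho^2\to\infty$, then $\mathbb E(q-q_t)^2=o(\rho^2)$, where $q_t=t\rho/(1-\lambda)$. If also $\max|u|\to0$, then $\mathbb Em_1^4=o(\rho)$.*

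*Proof.* We have $F_1(h)/F_0(h)=e_1(h)+O(Be_2(|h|))$. For good data, (3), (5) and Lemma 3 give

$$\begin{aligned}\mathbb E_0[B(m_0-e_1(h))^2]&\le C\big((q+\rho)^2+\omega\big),\\ \mathbb E_0[e_1(h)^2]&=(\lambda+o(1))q+\tau\rho+O(\beta),\\ \mathbb E_0[B|z-1|e_1(h)^2]&=o(q+\rho).\end{aligned}\tag{6}$$

So for every fixed $\varepsilon>0$ and large $n$,

$$|\mathbb E_0[zm_0^2]-\lambda q-t\rho|\le\varepsilon(q+\rho)+C_\varepsilon\omega.$$

Since $|\sqrt{q_+}-\sqrt q|\le\xi+Cn^{-1/2}$, we also have $|q_+^{r-1}-q^{r-1}|\le\varepsilon q^{r-1}+C_\varepsilon(\xi^2+1/n)$. Exchangeability gives $\mathbb Eq_+^r=\mathbb E[m_0^2q_+^{r-1}]$. Together with Lemma 4, this yields

$$|\mathbb Eq_+^r-\lambda\mathbb Eq^r-t\rho\,\mathbb Eq^{r-1}|\le C\varepsilon(\mathbb Eq^r+\rho\,\mathbb Eq^{r-1})+C_\varepsilon/n.$$

The first claim follows by iterating and induction on $r$. If $n\rho^2\to\infty$, the same recursion gives $\mathbb Eq^r=q_t^r+o(\rho^r)$ for $r=1,2$. This is the second claim.

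Finally,

$$m_0^4\le(1+\varepsilon)\sum_ih_i^4+C_\varepsilon B\Big((m_0-e_1(h))^2+\sum_{i\ne j}h_i^2|h_j|\Big).$$

Using Lemma 3(3) and $d\theta^4\le\lambda$, we get

$$\mathbb Em_0^4\le(1+2\varepsilon)\lambda\,\mathbb Em_1^4+C_\varepsilon\big(\rho\max u^2+\rho^{3/2}+1/n\big).$$

Iterating proves the last claim. ∎

We now compare the two models on the same data. Primes denote quantities computed under $P'$. In case (a), $Z'$ is the density of the graph alone. Put $\delta_i=m_i$ in case (a) and $\delta_i=m_i-m_i'$ in case (b). Let

$$D=\|\delta\|^2,\qquad \sigma=\Delta^2\rho^{k-1},\qquad Z_\wedge=\min(Z,Z'),$$

so that $V\asymp n\rho\sigma$.

Call a locally Lipschitz function $\Psi(Z,Z')\ge0$ a *weight* if $\Psi+|Z\partial_Z\Psi|+|Z'\partial_{Z'}\Psi|\le CZ_\wedge$ almost everywhere. The function $Z_\wedge$ is itself a weight. A weight is dominated by both densities, so we can bound the errors of each model under its own law.

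**Lemma 6.** *We have $\int Z_\wedge D\le C(\sigma+1/n)$. In the system on $n$ vertices where label $0$ is hidden and the others are shown with probability $t$,*

$$n\rho\int Z_\wedge\delta_0^2\le C(V+\rho).\tag{7}$$

*If $V\asymp1$ and $\max|u|\to0$, then, uniformly over weights with a given constant,*

$$n\rho\int\Psi\delta_0^2=kt^{k-1}V\int\Psi+o(1).\tag{8}$$

*Proof.* In case (a), put $v=q+\rho$, $H_\tau(q)=\tau\rho$ and $\mathcal R=\omega$. In case (b), put

$$v=q+q'+\rho,\qquad w=\frac1N\sum_i(m_i^4+m_i'^4)+\rho\max u^2\le Cv,$$

$$H_\tau(q)=\Delta^2\Big(\frac{(\lambda q)^{k-1}}{(k-1)!}+\tau\rho\frac{(\lambda q)^{k-2}}{(k-2)!}\Big),\qquad\mathcal R=\omega+\omega'+\Delta^2(v^k+v^{k-2}w).$$

Write $\Psi_+=\Psi(Zz,Z'z')$. We first show that for fixed $\varepsilon>0$, large $n$, and data that are good for both models,

$$\big|\mathbb E_0[\Psi_+\delta_0^2]-\Psi\cdot(\lambda D+H_\tau(q))\big|\le Z_\wedge\big(\varepsilon(D+\Delta^2v^{k-1})+C_\varepsilon\mathcal R\big).\tag{9}$$

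The definition of a weight gives

$$|\Psi_+-\Psi|\le BZ_\wedge(|z-1|+|z'-1|).\tag{10}$$

In case (a), (9) follows from (6), (10) and Lemma 3(3) applied to $z'$.

In case (b), let $g_i=|h_i|+|h_i'|$ and define

$$\phi=e_1(h-h')+\Delta e_{k-1}(h),\qquad \Xi=\sum_{i\ne j}|h_i-h_i'|g_j+|\Delta|\,e_1(g)e_{k-1}(g).$$

For $j\ge2$ we have $|e_j(h)-e_j(h')|\le B\Xi$. The assumptions on the moments therefore give

$$F_0'(h')=F_0(h)+O(B\Xi),\qquad F_1'(h')=F_1(h)-\phi+O(B\Xi).$$

Both $F_0(h)$ and $F_0'(h')$ are $1+O(Be_2(g))$, and $|\phi|e_2(g)\le B\Xi$. With $\zeta=\Xi+\xi+\xi'$, it follows that

$$|\delta_0-\phi|\le B\zeta,\qquad(|z-1|+|z'-1|)\,|\phi|\le B\zeta.$$

By (10), $|\Psi_+\delta_0^2-\Psi\phi^2|\le BZ_\wedge(|\phi|\zeta+\zeta^2)$.

The label coordinate of $h-h'$ is zero. Also, $e_1(g)e_{k-1}(g)$ consists of products of $k$ distinct coordinates, and of products of one squared coordinate with $k-2$ others. Thus (3) and Lemma 3(4) give

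$$\mathbb E_0[B\zeta^2]\le C(vD+\mathcal R),\qquad\mathbb E_0[B\phi^2]\le C(D+\Delta^2v^{k-1}).$$

By (5), up to errors $O(\beta+\beta')$, the two summands of $\phi$ have second moments $(1+o(1))\lambda D$ and $(1+o(1))H_\tau(q)$. Since $k\geq3$, their product has mean $O(\sqrt{Dq\beta}+\beta+\beta')$. As $v=o(1)$, (9) follows by Cauchy–Schwarz.

We now integrate (9). Data that are not good for one of the models contribute $O(n^{-2})$. For $\tau=t$, exchangeability gives $\int\Psi_+\delta_0^2=\int\Psi_+D_+$. By Lemmas 4 and 5,

$$\int Z_\wedge\big(H_\tau(q)+\Delta^2v^{k-1}+\mathcal R\big)\le C(\sigma+1/n).$$

Taking $\Psi=Z_\wedge$ and iterating proves the first claim. One further step with $\tau=0$ proves (7).

Now let $V\asymp1$ and $\max|u|\to0$. Then $1/n=o(\sigma)$, and we claim that

$$\int Z_\wedge\mathcal R=o(\sigma),\qquad\int Z_\wedge|H_\tau(q)-H_\tau(q_t)|=o(\sigma).$$

In case (a), this is Lemma 4. In case (b), we have $n\rho^k\ge c$, so all parts of Lemma 5 apply. In particular, $q/\rho$ is bounded in $L^k$ and $(q-q_t)/\rho\to0$ in probability, which gives the second estimate. For the first, use $v^{k-2}w\le(K\rho)^{k-2}w+Cv^k/(K\rho)$ and let $K\to\infty$ after $n\to\infty$.

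By (10) and Lemma 3(3), $\int\Psi_+=\int\Psi+o(1)$. Hence

$$f_N=\int\Psi\cdot\Big(D-\frac{H_t(q_t)}{1-\lambda}\Big)$$

satisfies $f_{N+1}=\lambda f_N+o(\sigma)$, and iterating gives $f_N=o(\sigma)$. A last step with $\tau=0$ yields, in the system on $n$ vertices,

$$\int\Psi\delta_0^2=\big(sH_t(q_t)+H_0(q_t)\big)\int\Psi+o(\sigma).$$

Since $\lambda q_t=st\rho$, in both cases $n\rho\,(sH_t(q_t)+H_0(q_t))=kt^{k-1}V$. ∎

We also need that the two graphs cannot be distinguished before any label is shown. This is closely related to the limit theorem for the likelihood ratio in [7]. We give a direct proof.

**Lemma 7.** *At $(N,t)=(n,0)$, we have $\int|Z-Z'|\to0$.*

*Proof.* In case (a), $Z=Z'$. In case (b), let each edge appear at an independent uniform time in $[0,1]$. The graph $G_r$ at time $r$ is an SBM of average degree $rd$. Given the past, an absent edge $ij$ appears at rate $\frac dn(1+\theta\langle x_ix_j\rangle_r)+O(n^{-2})$, where $\langle\cdot\rangle_r$ is the posterior given $G_r$.

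Fix $K$. Let $c_{ij}=\theta^{l}$ if $i$ and $j$ are at distance $l\le K$ in $G_r$, and $c_{ij}=0$ otherwise. Let $\tilde P$ be the law of the graph process with rates $\frac dn(1+\theta c_{ij})$. This law does not depend on $\eta$. The formula for the relative entropy of jump processes, together with $a\log(a/b)-a+b\le(a-b)^2/b$, bounds the relative entropy of the true process with respect to $\tilde P$ by

$$Cn\int_0^1\mathbb E\big(\langle x_1x_2\rangle_r-c_{12}\big)^2dr+o(1).$$

Two distinct paths of length at most $K$ join vertices 1 and 2 with probability $O(n^{-2})$. Counting paths therefore gives

$$n\,\mathbb P\big(\mathrm{dist}(1,2)=l\mid X_1,X_2\big)=(rd)^l(1+\theta^lX_1X_2)+o(1).$$

Thus $n\mathbb E[c_{12}^2]$ and $n\mathbb E[X_1X_2c_{12}]$ both tend to $\sum_{l=1}^K(r\lambda)^l$. Lemma 4 at degree $rd$ then shows that

$$\limsup n\,\mathbb E\big(\langle x_1x_2\rangle_r-c_{12}\big)^2\le\sum_{l>K}\lambda^l.$$

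These quantities are bounded uniformly in $r$, because $\langle x_1x_2\rangle_r$ is a martingale. By Fatou's lemma and Pinsker's inequality, both graph processes are asymptotically within total variation distance $C\lambda^{K/2}$ of $\tilde P$. Let $K\to\infty$. ∎

We can now combine the lemmas.

*Proof of Theorem 1.* By passing to subsequences, we may assume that $V$ converges in $[0,\infty]$.

Suppose first that the limit is finite. If it is positive, assume also that $\max|u|\to0$. For a standard normal variable $W$, define

$$\Phi_\alpha(Z,Z')=\mathbb E_W\big(Ze^{\sqrt\alpha W-\alpha/2}-Z'\big)^+.$$

This function is homogeneous of degree one and 1-Lipschitz in $Z$, and $\Phi_\alpha(1,1)=1-2Q(\sqrt\alpha/2)$. With $\varphi$ the standard normal density,

$$\Psi_\alpha:=Z^2\partial_Z^2\Phi_\alpha=2\partial_\alpha\Phi_\alpha=\sqrt{\frac{ZZ'}{\alpha}}\,e^{-\alpha/8}\,\varphi\Big(\frac{\log(Z/Z')}{\sqrt\alpha}\Big).$$

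This is a weight, uniformly for $\alpha$ in compact subsets of $(0,\infty)$.

Showing the label of vertex $0$ multiplies $Z$ by $1+Um_0$ and $Z'$ by $1+U(m_0-\delta_0)$, where $U$ has reference mean 0 and variance $\rho$. By homogeneity and Taylor's formula, the average change in $\Phi_\alpha$ is

$$\tfrac12\rho\,\delta_0^2\big(\Psi_\alpha+O(Z_\wedge\max|u|)\big).$$

Fix $\varepsilon>0$, put $\alpha(t)=\varepsilon+V(1-t^k)$, and let $f(t)=\int\Phi_{\alpha(t)}$ in the system $(n,t)$. Differentiating gives

$$f'(t)=\frac{n\rho}{2}\int\delta_0^2\big(\Psi_{\alpha(t)}+O(Z_\wedge\max|u|)\big)-\frac12kt^{k-1}V\int\Psi_{\alpha(t)}.$$

In the first integral label $0$ is hidden. Hiding it in the second changes that integral by $O(\sqrt\rho)$. Hence $f'(t)=o(1)$ uniformly in $t$, by (7) if $V\to0$ and by (7) and (8) otherwise.

By Lemma 7, $f(0)=1-2Q(\sqrt{V+\varepsilon}/2)+o(1)$. On the other hand, $f(1)=d_{TV}(P,P')+O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ proves (1) in these cases.

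Now suppose that $V\to\infty$. Consider the weighted star count

$$T=\sum_i e_k\big((u(L_j))_{j\sim i}\big).$$

Since $\mathbb E[\mathbf 1\{j\sim i\}u(L_j)\mid X_i]=d\theta\rho X_i/n$, we have

$$\mathbb ET=n\binom{n-1}{k}\Big(\frac{d\theta\rho}{n}\Big)^kM_k.$$

Under $P'$, the factor $M_k$ is replaced by $M_k-\Delta$. The two means therefore differ by order $n\rho^k|\Delta|$.

Stars on disjoint vertex sets are independent. Two intersecting stars form a connected graph, of which $O(n)$ copies are expected, and they involve the labels of at least $k$ distinct vertices. Given the spins, each of these labels contributes a factor $O(\rho)$, whether it appears once or twice. Hence $\operatorname{Var}(T)=O(n\rho^k)$ under both laws. Since $n\rho^k\Delta^2\to\infty$, Chebyshev's inequality gives $d_{TV}(P,P')\to1$. ∎

## IV. Estimating the model parameters

We return to two communities. Let $p$, $d$, $\theta\neq0$ and the label set be fixed, and let $\min_\ell\pi(\ell)$ be bounded away from zero. Then $\max|u|\asymp d_{TV}(\mu,\nu)\asymp\sqrt\rho$. As in [1], the success probability of an estimator $T$ of the communities is

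$$P_{succ}(T)=\frac1n\sum_i\big(\mathbb P(T_i=+\mid X_i>0)+\mathbb P(T_i=-\mid X_i<0)-1\big).$$

**Theorem 8.**

1. *If $n\rho^3\to\infty$, there is a linear time estimator that uses no parameters and has error $O_{\mathbb P}((n\rho^3)^{-1/2})$ for $p$ and $O_{\mathbb P}((n\rho^2)^{-1/2})$ for $d,\theta,\mu,\nu$, up to exchanging the names of the communities. For $d$ and $\theta$ it suffices that $n\rho^2\to\infty$. Neither (A3) nor $\rho\to0$ is needed here.*
2. *Assume (A1)–(A3). If $n\rho^3\to\infty$, no estimator of $\min(p,1-p)$ has error $o_{\mathbb P}((n\rho^3)^{-1/2})$ both at $p$ and at $p+(n\rho^3)^{-1/2}$. If $n\rho^3=O(1)$, no estimator is consistent at two values of $\min(p,1-p)$ that satisfy the assumptions. This holds even if $d,\theta,\pi,u$ are known.*
3. *Assume (A1)–(A3) and $p<\frac12$. Let $P^+_{succ}$ and $P^-_{succ}$ refer to the models with label functions $u$ and $-u$. If $n^{-1}\ll\rho\ll n^{-1/3}$, then every estimator satisfies*
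$$P^+_{succ}(T)+P^-_{succ}(T)=o\big(d_{TV}(\mu,\nu)\big).$$
*If $\rho\gg n^{-1/3}$, a single estimator achieves $(1-o(1))\,d_{TV}(\mu,\nu)$ in both models.*

*Proof.* (1) We use the method of moments on stars, in the spirit of [17]. Let $\hat d$ be the average degree and $\hat\pi$ the empirical label distribution. Let $\chi_i$ be the indicator vector of $L_i$ minus $\hat\pi$. Let $S_1$ be the average of $\chi_i\otimes\chi_j$ over ordered edges. For $r=2,3$, let $S_r$ be the average of $\chi_{i_1}\otimes\dots\otimes\chi_{i_r}$ over stars with ordered leaves $i_1,\dots,i_r$. These can be computed in linear time from the label counts in each neighborhood.

Every labeled star count has variance $O(n)$. With $g=\pi u$, we therefore have, up to errors $O_{\mathbb P}(n^{-1/2})$,

$$\hat d=d,\qquad\hat\pi=\pi,\qquad S_1=\theta g^{\otimes2},\qquad S_2=\theta^2g^{\otimes2},\qquad S_3=\theta^3M_3g^{\otimes3}.$$

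Let $\ell$ maximize $S_2(\ell,\ell)$. Then w.h.p. $|g(\ell)|\asymp\sqrt\rho$, and we name the communities so that $g(\ell)>0$. Put

$$\hat\theta=\frac{S_2(\ell,\ell)}{S_1(\ell,\ell)},\qquad\hat g=\frac{S_2(\ell,\cdot)}{|\hat\theta|\sqrt{S_2(\ell,\ell)}},\qquad\hat M_3=\frac{S_3(\ell,\ell,\ell)}{(\hat\theta\hat g(\ell))^3}.$$

Their errors are of order $(n\rho^2)^{-1/2}$, $(n\rho)^{-1/2}$ and $(n\rho^3)^{-1/2}$ respectively. The claim follows by substituting them into

$$p=\frac12-\frac{M_3}{2\sqrt{4+M_3^2}},\qquad\mu=\pi+g\sqrt{\frac{1-p}{p}},\qquad\nu=\pi-g\sqrt{\frac{p}{1-p}}.$$

(2) In both situations $V=O(1)$, so by (1) the total variation distance stays bounded away from one. Such an estimator would give a test with vanishing error.

(3) Changing the sign of the spins turns the model with $-u$ into case (b), with $k=3$ and $\Delta=2M_3$. Since $\sqrt{p(1-p)}\,P_{succ}(T)=n^{-1}\sum_i\mathbb E[\mathbf 1\{T_i=+\}X_i]$, the sum of the two success probabilities is at most $C\int|Zm_1-Z'm_1'|$ in absolute value. By Cauchy–Schwarz, this integral is at most

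$$\Big(\int Z_\wedge D\Big)^{1/2}+d_{TV}(P,P')^{1/2}\Big((\mathbb Eq)^{1/2}+(\mathbb E'q')^{1/2}\Big).$$

This is $o(\sqrt\rho)$ by Lemmas 5 and 6 and Theorem 1.

If $n\rho^3\to\infty$, the star count on the graph without vertex $i$ determines the sign of the label function w.h.p., and it is independent of $(X_i,L_i)$. Set $T_i=+$ exactly when the selected label function is positive at $L_i$. The success probability is $d_{TV}(\mu,\nu)$ given a correct sign, and $-d_{TV}(\mu,\nu)$ otherwise. ∎

An observer who knows $\mu$ and $\nu$ achieves $d_{TV}(\mu,\nu)$ without looking at the graph. Part 3 shows that for $n^{-1}\ll\rho\ll n^{-1/3}$, an observer who lacks only the sign of $u$ cannot guarantee any fixed fraction of this, even with the whole graph and unlimited computation.

## V. Conclusion

Below the recovery threshold, weak vertex labels disclose a block model one moment at a time. For two communities, the signal strength can be learned once $\rho\gg n^{-1/2}$. The remaining input of belief propagation can be learned only once $\rho\gg n^{-1/3}$.

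Several questions remain. The estimator of Section IV has the optimal rate for $p$, but it uses only paths of length one, and the form of $V$ suggests that longer paths are needed to reach the optimal constant. For rare but strong labels we located the thresholds but did not find the limit inside the critical windows, which we expect to be non-Gaussian. Finally, our models with more than two communities have a single nontrivial eigenvalue. It would be interesting to extend the hierarchy to general connection matrices.
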